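# The Reliability Function of Common Randomness Generation from Polish-Alphabet Sources at High Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two terminals observe i.i.d. samples of correlated sources and want to agree on a random variable of prescribed entropy rate, using one-way communication over a noisy channel. We study how fast their probability of disagreement can decay. The source has Polish alphabets and finite mutual information. The channel is memoryless, with Polish alphabets, finite capacity and no input cost constraint. We prove a single-letter random-coding bound on the best error exponent and, above a threshold rate, a single-letter sphere-packing bound. The two coincide at every rate strictly between an explicit cutoff rate and the entropy of the sender's source. At lower rates a gap may remain, as in channel coding. For channels of positive capacity, it follows that every rate below the known lower bound on the common randomness capacity is achievable with exponentially small error. For bivariate Gaussian sources, we show that a Gaussian auxiliary variable is optimal.

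## I. Introduction

In common randomness (CR) generation, two terminals turn correlated observations and a limited amount of communication into a random variable that both know with high probability [1], [2]. This variable then drives a randomized protocol, for instance an identification code [3]. A disagreement between the terminals can make that protocol fail. One therefore wants to know how unlikely a disagreement can be made at a given rate.

Ahlswede and Csiszár [1] found the CR capacity of finite sources with one-way communication. Later work treated Gaussian sources [4], countable alphabets [5] and arbitrary channels [6]. Labidi, Ezzine, Wiese, Deppe and Boche [7] considered a source on Polish alphabets with $I(X;Y)<\infty$ and a continuous kernel $P_{Y|X}$, together with a memoryless channel $W$ of finite capacity $C(W)$. They showed that

$$\sup_{\alpha>0}L^{(X,Y)}(C(W)-\alpha)\le C_{CR}\le\inf_{\alpha>0}L^{(X,Y)}(C(W)+\alpha),\tag{1}$$

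where $L^{(X,Y)}(t)$ is the supremum of $I(U;X)$ over Markov chains $U-X-Y$ with $I(U;X)-I(U;Y)\le t$. The recent survey [8] lists (1) as the known result for Polish alphabets. Strong converses for noiseless links are proved in [9], [10]. None of these results determines the error exponent below capacity.

For channel coding, that exponent is known at high rates [11]–[14]. Analogous bounds exist for variable-rate Slepian–Wolf coding [15], and achievable exponents are known for key generation [16]. In these works the receiver recovers the sender's whole message or sequence. CR generation involves a quantization, which is described by the auxiliary variable $U$. The closest results with such a variable concern source coding with a helper. Kelly and Wagner [17] bounded its exponent from both sides. For finite alphabets, Kang and Liu [18] removed a Markov constraint from the upper bound, which closes the gap in a range of rates.

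The main contribution of this paper is a single-letter formula for the optimal error exponent of CR generation at rates above a cutoff rate. It holds for Polish alphabets whenever $I(X;Y)$ and $C(W)$ are finite, and it needs no continuity assumption. We know of no earlier such formula, even for finite sources and a noiseless link. The lower bound in (1) follows from our result, with exponentially small error.

The main difficulty is the upper bound. We change the law of the receiver's observations, as in [13], but let the new law depend on the generated variable and on the sender's past samples. Types are not available on Polish alphabets. We replace them with a minimax output law and an inequality that holds along almost every sample path.

*Paper Outline:* Section II recalls the results that we use. Section III describes the model and states the main results. Section IV proves the bounds on the exponent, Section V treats Gaussian sources, and Section VI concludes.

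## II. Preliminaries

### A. Notation and Standard Facts

Logarithms are natural, $a_+=\max\{a,0\}$, $a_-=(-a)_+$, and $h_2$ is the binary entropy function. All alphabets are Polish and all maps are Borel. The entropy $H(X)$ is the supremum of the entropies of the finite-valued functions of $X$. It is infinite unless $X$ is discrete.

Sets of probability measures carry the weak topology. We use the following properties of relative entropy [19, Sec. 1.4].

- **(D1)** $D(\nu\|\mu)$ is jointly convex and jointly lower semicontinuous. For $a<\infty$, the set $\{\nu:D(\nu\|\mu)\le a\}$ is compact.
- **(D2)** If $\int e^g\,d\mu\le1$ and $D(\nu\|\mu)<\infty$, then $g_+$ is $\nu$-integrable and $\int g\,d\nu\le D(\nu\|\mu)$.

**Theorem 1** ([20]). *Let $\mathcal C$ be a compact convex set of probability measures and $\mathcal A$ any set. Let $\Theta:\mathcal A\times\mathcal C\to\mathbb R$ be convex and lower semicontinuous in its second argument. Suppose that for all $a_0,a_1\in\mathcal A$ and $\theta\in[0,1]$ some $a\in\mathcal A$ satisfies $\Theta(a,\cdot)\ge(1-\theta)\Theta(a_0,\cdot)+\theta\Theta(a_1,\cdot)$. Then*

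$$\min_{q\in\mathcal C}\sup_{a\in\mathcal A}\Theta(a,q)=\sup_{a\in\mathcal A}\min_{q\in\mathcal C}\Theta(a,q).$$

### B. The Gallager Function of a Channel

Let $W$ be a channel from $\mathcal T$ to $\mathcal Z$ and $P_T$ a finitely supported input law. For $t$ in the support, let $w(\cdot|t)$ be the density of $W(\cdot|t)$ with respect to a common measure $\nu$. For $\rho>0$ put

$$E_0(\rho,P_T)=-\log\int\Big(\sum_tP_T(t)\,w(z|t)^{\frac1{1+\rho}}\Big)^{1+\rho}\nu(dz),\qquad E_0(\rho)=\sup_{P_T}E_0(\rho,P_T).$$

The Shannon capacity is $C(W)=\sup_{P_T}I(T;Z)$. We write $D_\alpha$ for the Rényi divergence of order $\alpha$.

**Theorem 2** ([21]). *Let $C(W)<\infty$. Then $E_0(\rho)/\rho$ is non-increasing and tends to $C(W)$ as $\rho\downarrow0$. For each $\rho>0$ there is a law $r$ on $\mathcal Z$ such that $\rho D_{1/(1+\rho)}(W(\cdot|t)\|r)\le E_0(\rho)$ for all $t$.*

Let $w_r(z|t)$ be a jointly measurable $r$-density of the absolutely continuous part of $W(\cdot|t)$. The *tilted channel* $V$ has the $r$-density $v(z|t)=w_r(z|t)^{1/(1+\rho)}/\zeta(t)$, where $\zeta(t)$ is the normalizing constant. Then $V(\cdot|t)\ll W(\cdot|t)$, and by Theorem 2 we have, $V(\cdot|t)$-almost surely,

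$$\log\frac{dV(\cdot|t)}{dW(\cdot|t)}+\rho\log v(\cdot|t)=-(1+\rho)\log\zeta(t)\le E_0(\rho).\tag{2}$$

## III. System Model, Definitions and Main Results

### A. System Model and Definitions

The pairs $(X_i,Y_i)$ are i.i.d. with law $P_{XY}$, and $P_x$ denotes the law of $Y$ given $X=x$. Terminal $A$ observes $X^n$ and Terminal $B$ observes $Y^n$. Terminal $A$ may use a memoryless channel $W$, without input cost constraint, $n$ times. Throughout we assume

$$I(X;Y)<\infty,\qquad C(W)<\infty.\tag{3}$$

As in [1], [7], a protocol of block length $n$ has three parts:

- the variable $K=\Phi(X^n)$, with values in a finite set $\mathcal K$;
- the channel input $T^n=\Lambda(X^n)$, which produces the output $Z^n$;
- the estimate $L=\Psi(Y^n,Z^n)$.

We allow $L$ to be a list of at most $\ell$ elements of $\mathcal K$, where $\ell$ is a fixed integer. The model of [7] is the case $\ell=1$.

**Definition 3.** A pair $(H,E)$ is *achievable* with list size $\ell$ if there is a constant $c$ with the following property. For every $\gamma>0$ and all large $n$, some protocol satisfies

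$$\Pr\{K\notin L\}\le e^{-n(E-\gamma)},\qquad|\mathcal K|\le e^{cn},\qquad\tfrac1nH(K)>H-\gamma.\tag{4}$$

Let $E^{(\ell)}_{CR}(H)$ be the supremum of such $E$. The *CR reliability function* is $E_{CR}=E^{(1)}_{CR}$.

The last two conditions in (4) are those that define $C_{CR}$ in [7]. The first replaces the requirement of vanishing error.

An *auxiliary variable* is a Polish-valued $U$ with $U-X-Y$ and $I(U;X)<\infty$. Let $\mathcal Q(U)$ be the set of laws $Q$ of $(U,X,Y)$ with $Q_{UX}=P_{UX}$. These laws need not satisfy the Markov condition.

**Definition 4.** For $\rho>0$ and $H\ge0$ let

$$F_\rho(U)=\inf_{Q\in\mathcal Q(U)}\big\{D(Q\|P_{UXY})+\rho I_Q(U;Y)\big\},\qquad E_s(\rho,H)=\sup_{U:\,I(U;X)\le H}F_\rho(U),$$

$$\Gamma(\rho,H)=E_s(\rho,H)+E_0(\rho)-\rho H.$$

Put $H_\rho=\inf\{H\ge0:\Gamma(\rho,H)<0\}$ and $H_\infty=\inf_{\rho>0}H_\rho$. We call $H_1$ the *CR cutoff rate*.

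### B. Main Results

**Theorem 5.** *Assume (3) and let $\ell\ge1$. Then*

$$E^{(\ell)}_{CR}(H)\ge\sup_{0<\rho\le\ell}\Gamma(\rho,H)\qquad\text{for }0<H<H(X),\tag{5}$$

$$E^{(\ell)}_{CR}(H)\le\sup_{\rho>0}\Gamma(\rho,H)\qquad\text{for }H>H_\infty.\tag{6}$$

*The two bounds are equal for $H_\ell<H<H(X)$. In particular, for $H_1<H<H(X)$,*

$$E_{CR}(H)=\sup_{0<\rho\le1}\big\{E_s(\rho,H)+E_0(\rho)-\rho H\big\}.\tag{7}$$

The next statement relates this to (1).

**Corollary 6.** *Assume (3) and $C(W)>0$. Let $R_0=E_0(1)$ be the cutoff rate of $W$.*

1. *$E_{CR}(H)>0$ for all $0<H<L^{(X,Y)}(C(W))$.*
2. *Formula (7) holds for $L^{(X,Y)}(R_0)<H<L^{(X,Y)}(C(W))$. If $H(X)=\infty$, this interval has length at least $C(W)-R_0$.*

**Theorem 7.** *Let $Y=\lambda X+\xi$, where $\lambda>0$ and $X,\xi$ are independent standard normal variables. For $\rho,H>0$ and $d=e^{-2H}$,*

$$E_s(\rho,H)=\frac12\min_{a,b\in\mathbb R,\ \sigma>0}\Big\{(1-d)(a-\lambda)^2+d(b-\lambda)^2+\sigma^2-1-\log\sigma^2+\rho\log\Big(1+\frac{(1-d)a^2}{db^2+\sigma^2}\Big)\Big\}.\tag{8}$$

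*The supremum defining $E_s$ is attained by a $U$ that is jointly Gaussian with $X$. Moreover, $H_1<L^{(X,Y)}(C(W))$ for every channel with $0<C(W)<\infty$, including noiseless ones.*

**Remark 8.** By (5) and (6), formula (7) also holds at every $H\in(H_\infty,H(X))$ at which the supremum in (6) is attained in $(0,1]$. We do not determine $E_{CR}$ at the other low rates. If $Y$ is constant and $X$ is uniform on $[0,1]$, a protocol is a channel code and $E_s=0$. For $\ell=1$, the bounds are then the classical random-coding and sphere-packing bounds, and the exponent at low rates is a long-standing open problem.

## IV. Proof of Theorem 5

### A. Auxiliary Results

For a law $q$ on $\mathcal Y$ define

$$F_\rho(U,q)=\inf_{Q\in\mathcal Q(U)}\big\{D(Q\|P_{UXY})+\rho D(Q_{UY}\|P_U\times q)\big\},$$

so that $F_\rho(U)=\inf_qF_\rho(U,q)$. *Time sharing* between $U_0$ and $U_1$ means forming $(J,U_J)$ with an independent binary $J$.

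**Lemma 9.**

1. *$0\le F_\rho(U)\le\rho I(U;Y)$. The ratio $F_\rho(U)/\rho$ is non-increasing in $\rho$ and tends to $I(U;Y)$ as $\rho\downarrow0$.*
2. *Time sharing averages $I(U;X)$, $I(U;Y)$ and $F_\rho(U,q)$.*
3. *If $I(U;X)\le H<H(X)$, there is a $U'$ with $I(U';X)=H$, $I(U';Y)\ge I(U;Y)$ and $F_\rho(U')\ge F_\rho(U)$.*
4. *$E_s(\rho,\cdot)$ is concave, non-decreasing and $\rho$-Lipschitz, and $E_s(\rho,0)=0$.*

*Proof.* 1) The upper bound follows by taking $Q=P_{UXY}$, and the monotonicity is clear from the definition. Let $Q_\rho$ be within $\rho^2$ of the infimum. Then $D(Q_\rho\|P_{UXY})\to0$, so $Q_\rho\to P_{UXY}$. By (D1), $\liminf I_{Q_\rho}(U;Y)\ge I(U;Y)$.

2) The mutual informations and both divergences split according to the value of $J$.

3) Take a finite-valued function $\hat X$ of $X$ with $H(\hat X)>H$. Time sharing between $U$ and $(U,\hat X)$ with a suitable weight gives $I(U';X)=H$. Since $U$ is a function of $U'$, both inequalities follow from data processing.

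4) By 2), the value of $F_\rho$ under time sharing is at least the average, which gives concavity. Monotonicity is clear. The other claims follow from concavity and $0\le E_s(\rho,H)\le\rho H$. ∎

Consequently $\Gamma(\rho,\cdot)$ is non-increasing and $\rho$-Lipschitz, and $H>H_\rho$ holds exactly when $\Gamma(\rho,H)<0$. Also, $\Gamma(\rho,H)/\rho$ is non-increasing in $\rho$, and $\Gamma(\rho,H)\to0$ as $\rho\downarrow0$. If $H>H_\ell$, the values $\rho\ge\ell$ therefore do not contribute to the supremum in (6). The equality claim of Theorem 5 thus follows from (5) and (6).

For a measurable function $s(u,y)$ with values in $[0,\infty)$ put

$$\psi_s(u,x)=-\log\int s(u,y)^{-\rho}\,P_x(dy).$$

**Lemma 10.** *Consider either the infimum defining $F_\rho(U)$, or the one defining $F_\rho(U,q)$ for a law with $q\ge\eta P_Y$, $\eta>0$. The infimum is attained by some $Q$. In the first case set $q=Q_Y$. With $s=dQ_{UY}/d(P_U\times q)$,*

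$$\frac{dQ}{dP_{UXY}}=e^{\psi_s(u,x)}s(u,y)^{-\rho}\qquad P_{UXY}\text{-a.s.}\tag{9}$$

*Moreover, $\psi_s(U,X)$ is integrable and its mean equals the infimum.*

*Proof.* Write $P=P_{UXY}$ and write the objective as $D(Q\|P)+\rho G(Q)$. In both cases $G$ is non-negative, convex and lower semicontinuous on the closed set $\mathcal Q(U)$, and $G(P)<\infty$. By (D1) a minimizer $Q$ exists. Let $f=dQ/dP$.

For $Q_t=(1-t)Q+tP$, convexity gives

$$D(Q_t\|P)\le(1-t)D(Q\|P)+P\{f=0\}\,t\log t,\qquad G(Q_t)\le G(Q)+tG(P).$$

If $P\{f=0\}>0$, then $Q_t$ is better than $Q$ for small $t$. Hence $Q$ and $P$ are equivalent.

In both cases $Q$ attains $F_\rho(U,q)$. The function $\phi=\log f+\rho\log s$ is $Q$-integrable, and its mean is the minimum. Let $g$ be bounded with $\mathbb E_Q[g|U,X]=0$. For small $|t|$, the law $Q^t=(1+tg)Q$ lies in $\mathcal Q(U)$. Its objective in the problem $F_\rho(U,q)$ is

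$$\mathbb E_{Q^t}\phi+D(Q^t\|Q)+\rho D(Q^t_{UY}\|Q_{UY})=\mathbb E_Q\phi+t\,\mathbb E_Q[g\phi]+O(t^2).$$

So $\mathbb E_Q[g\phi]=0$ for all such $g$. This means that $\phi$ equals a function $\psi$ of $(U,X)$ almost surely under $Q$, and hence under $P$. Thus $f=e^\psi s^{-\rho}$. Since $\int f(u,x,y)P_x(dy)=1$ almost everywhere, $\psi=\psi_s$. ∎

After changing $s$ on a null set, we may assume that $\mathbb E\,s(U,y)=1$ for every $y$ in the first case. In the second case we may assume that $\int s(u,y)q(dy)=1$ for every $u$.

**Lemma 11.** *Let $q\ge\eta P_Y$ with $\eta>0$, and let $\int s(u,y)q(dy)=1$ for every $u$. Then*

$$\psi_s(u,x)\le\bar\psi(x):=\rho D(P_x\|P_Y)+\rho\log(1/\eta),\tag{10}$$

*and $\bar\psi$ is $P_X$-integrable. For every auxiliary variable $U$ such that $\psi_s(U,X)$ is integrable, $\mathbb E\psi_s(U,X)\le F_\rho(U,q)$.*

*Proof.* If $\bar\psi(x)<\infty$, Jensen's inequality and (D2) give

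$$\psi_s(u,x)\le\rho\int\log s(u,y)\,P_x(dy)\le\rho D(P_x\|q)\le\bar\psi(x).$$

Integrability of $\bar\psi$ follows from (3). For the last claim, take $Q\in\mathcal Q(U)$ with finite objective. Apply (D2) to $\psi_s-\rho\log s$ with $\mu=P_{UXY}$, and to $\log s$ with $\mu=P_U\times q$. Then add the first inequality to $\rho$ times the second. ∎

The next lemma gives one output law that serves all auxiliary variables. It plays for the source the role that Theorem 2 plays for the channel.

**Lemma 12.** *For all $\rho,\gamma>0$ and $H\ge0$ there are $\eta>0$ and a law $q\ge\eta P_Y$ such that every auxiliary variable satisfies*

$$F_\rho(U,q)\le E_s(\rho,H)+\rho\,(I(U;X)-H)_++\gamma.$$

*Proof.* Define $\eta$ by $-\rho\log(1-\eta)=\gamma$. On the compact convex set $\mathcal C=\{p:D(p\|P_Y)\le\rho I(X;Y)\}$ let

$$\Theta(U,p)=F_\rho\big(U,(1-\eta)p+\eta P_Y\big)-\rho\,(I(U;X)-H)_+.$$

The first term is at most $\rho I(X;Y)+\rho\log(1/\eta)$, and it is convex in $p$ by (D1). It is also lower semicontinuous. Indeed, along a sequence $p_k\to p$ the minimizers have bounded divergence from $P_{UXY}$, so one can pass to a convergent subsequence and apply (D1). The remaining hypothesis of Theorem 1 holds by Lemma 9.2 and the convexity of $(\cdot)_+$.

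Fix $U$ and let $Q$ attain $F_\rho(U)$. Then $D(Q_Y\|P_Y)\le F_\rho(U)\le\rho I(X;Y)$, so $Q_Y\in\mathcal C$. By the choice of $\eta$ and Lemma 9.4,

$$\Theta(U,Q_Y)\le F_\rho(U)+\gamma-\rho\,(I(U;X)-H)_+\le E_s(\rho,H)+\gamma.$$

Theorem 1 gives one $p\in\mathcal C$ for which this bound holds for all $U$. Take $q=(1-\eta)p+\eta P_Y$. ∎

### B. Proof of the Lower Bound in Theorem 5

We combine the quantization of [1] with Gallager's bounding method [11]. A failed quantization is announced by a heavily weighted extra message, in the spirit of the unequal protection in [22]. It therefore need not cause a disagreement.

Fix $0<H<H(X)$, $0<\rho\le\ell$, a finitely supported $P_T$, and $U$ with $I(U;X)\le H$. By Lemma 9.3 we may assume $I(U;X)=H$. Put $F=F_\rho(U)$, so that $F\le\rho H$. Take $s$ from the first case of Lemma 10, and let $\imath(u;x)$ be the information density of $(U,X)$.

For $0<\gamma<\min\{H,1/2\}$ let

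$$\mathcal S=\Big\{(u^n,x^n):\ \Big|\sum_i\imath(u_i;x_i)-nH\Big|\le n\gamma,\ \ \sum_i\psi_s(u_i,x_i)\ge n(F-\gamma)\Big\}.$$

By the law of large numbers, $P^n_{UX}(\mathcal S)\to1$. By the first condition, almost every section of $\mathcal S$ satisfies

$$P_X^n(\mathcal S_{u^n})\le e^{-n(H-\gamma)},\qquad e^{-n(H+\gamma)}P^n_{U|X}(\mathcal S_{x^n}|x^n)\le P_U^n(\mathcal S_{x^n})\le e^{-n(H-\gamma)}.\tag{11}$$

**Code Construction:** Let $M=\lceil e^{n(H+2\gamma)}\rceil$. Draw $U^n(1),\dots,U^n(M)$ from $P_U^n$ and $T^n(0),\dots,T^n(M)$ from $P_T^n$, all independently.

**Encoder:** $K$ is the least $m\ge1$ with $(U^n(m),X^n)\in\mathcal S$, and $K=0$ if there is none. Terminal $A$ sends $T^n(K)$.

**Decoder:** Put $G_0=M$ and $G_m=\prod_is(U_i(m),Y_i)$ for $m\ge1$. Terminal $B$ outputs $\ell$ indices with the largest scores

$$S_m=G_m\,w^n(Z^n|T^n(m))^{1/(1+\rho)}.$$

**Validity of the requirements in (4):** We first average over the codebooks. With probability tending to one, $P^n_{U|X}(\mathcal S_{X^n}|X^n)\ge1/2$. So (11) gives

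$$\Pr\{K=0\}\le o(1)+\exp(-e^{n\gamma}/2)\to0.$$

Condition on $X^n,Y^n,Z^n,K$ and the codewords of index $K$. The other codewords remain independent. Each other $T^n(m)$ has law $P_T^n$. Each other $U^n(m)$ has law $P_U^n$, possibly conditioned to avoid $\mathcal S_{X^n}$. By (11), this law is at most $2P_U^n$ for large $n$.

Let $\omega(z^n)=\sum_{t^n}P_T^n(t^n)w^n(z^n|t^n)^{1/(1+\rho)}$. By Markov's inequality and $\mathbb E\,s(U,y)=1$, the conditional probabilities of the events $\{S_m\ge S_K\}$, $m\ne K$, sum to at most

$$\pi=3M\omega(Z^n)/S_K.$$

An error requires at least $\ell$ of these independent events. Its conditional probability is therefore at most $\min\{1,\pi^\ell\}\le\pi^\rho$. Hence

$$\Pr\{K\notin L\}\overset{(a)}{\le}(3M)^\rho\,\mathbb E[G_K^{-\rho}]\,e^{-nE_0(\rho,P_T)}\overset{(b)}{\le}(3M)^\rho e^{-n(F+E_0(\rho,P_T)-\gamma)}.$$

Step $(a)$ holds because $(T^n(K),Z^n)$ is independent of $G_K$ and contributes the factor $\int\omega^{1+\rho}d\nu^n$. For $(b)$, condition on $X^n$ and the codebooks. If $K\ne0$, the conditional mean of $G_K^{-\rho}$ is $\exp(-\sum_i\psi_s(U_i(K),X_i))\le e^{-n(F-\gamma)}$. If $K=0$, it is $M^{-\rho}\le e^{-nF}$.

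Now fix codebooks whose codewords satisfy the first bound in (11), and for which $\Pr\{K\notin L\}$ and $\Pr\{K=0\}$ are at most three times their averages. Each nonzero value of $K$ then has probability at most $e^{-n(H-\gamma)}$. Thus $H(K)\ge(1-o(1))\,n(H-\gamma)$. Also $|\mathcal K|=M+1\le e^{n(H+1)}$ for large $n$.

Since $\gamma$ is arbitrary, the pair $(H,\,F+E_0(\rho,P_T)-\rho H)$ is achievable. Optimizing over $U$, $P_T$ and $\rho$ proves (5). ∎

### C. Proof of the Upper Bound in Theorem 5

Let $H>H_\infty$, and let $(H,E)$ be achievable with a constant $c>0$. Choose $\bar\rho>0$ and $0<H'<H$ with $\Gamma(\bar\rho,H')<0$, and put $E'=\sup_{\rho>0}\Gamma(\rho,H')$. Only the values $\rho\le\bar\rho$ contribute to $E'$, so

$$E'\le\sup_{\rho>0}\Gamma(\rho,H)+\bar\rho\,(H-H').$$

We may let $H'$ increase to $H$ with $\bar\rho$ fixed. It therefore suffices to prove $E\le E'$.

Let $N$ be an integer, $\gamma=\bar\rho/N$, and $\rho_j=j\gamma$ for $1\le j\le N$. Take $N$ so large that

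$$\Gamma(\bar\rho,H')+2\gamma(1+\bar\rho)<0,\qquad Ne^{-1/\sqrt\gamma}<(H-H'-\gamma)/c.\tag{12}$$

For each large $n$ fix a protocol satisfying (4), and write $\imath_K=-\log P_K(K)$. We have $\Pr\{\imath_K>cn+\tau\}\le e^{-\tau}$ for $\tau\ge0$, and therefore $H(K)\le nH'+cn\Pr\{\imath_K\ge nH'\}+1$. It follows that

$$\liminf_n\ \Pr\{nH'\le\imath_K\le n(c+1)\}\ge(H-H'-\gamma)/c.\tag{13}$$

For each $j$ we fix the following objects, none of which depends on $n$:

- the law $q_j$ given by Lemma 12 for $(\rho_j,\gamma,H')$, and the corresponding function $\bar\psi_j$ in (10);
- the law $r_j$, the tilted channel $V_j$ and its density $v_j$ from Section II-B, for $\rho_j$.

The variable $U_i=(K,X^{i-1})$ is an auxiliary variable for $(X_i,Y_i)$. Let $Q_{ij}$ attain $F_{\rho_j}(U_i,q_j)$. Let $s_{ij}$ and $\psi_{ij}$ be the functions given by Lemma 10, and let $f_{ij}$ be the density in (9).

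**Step 1: A bound along sample paths.** We claim that for each $j$, with probability tending to one,

$$\sum_i\psi_{ij}(U_i,X_i)\le nE_s(\rho_j,H')+\rho_j(\imath_K-nH')_++2n\gamma.\tag{14}$$

Suppose instead that the event $\mathcal B$ on which (14) fails has probability at least $\delta>0$ for infinitely many $n$. This event depends only on $X^n$. As in [10], we condition on it, and we write $\tilde P$ and $\tilde{\mathbb E}$ for the conditional law and mean. Let $J$ be an independent uniform index in $\{1,\dots,n\}$. Under $\tilde P$, put $\tilde U=(J,U_J)$ and $\tilde X=X_J$. Then

$$nI(\tilde U;\tilde X)\overset{(a)}{\le}D(\tilde P_{KX^n}\|\tilde P_K\times P_X^n)\overset{(b)}{=}\log\frac1{\Pr(\mathcal B)}+H(\tilde P_K)\overset{(c)}{\le}\log\frac1\delta+\tilde{\mathbb E}\imath_K.$$

Step $(a)$ holds because, by the chain rule, this divergence equals $nD(\tilde P_{\tilde U\tilde X}\|\tilde P_{\tilde U}\times P_X)$. Step $(b)$ holds because $K$ is a function of $X^n$, and $(c)$ follows from $D(\tilde P_K\|P_K)\ge0$.

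The law of $\tilde X$ need not be $P_X$, and we now correct it. Its $P_X$-density $g$ is at most $1/\delta$. Its divergence from $P_X$ is at most $\frac1nD(\tilde P_{X^n}\|P_X^n)\le\frac1n\log\frac1\delta$. By Pinsker's inequality, $\epsilon_n=\int(g-1)_+dP_X\to0$.

Given $X\sim P_X$, draw $U$ from $\tilde P_{\tilde U|\tilde X}(\cdot|X)$ with probability $\min\{1,g(X)\}$, and otherwise set $U=*$. Then $\Pr\{U=*\}=\epsilon_n$. Mutual information is concave in the input law, and $g=\min\{1,g\}+(g-1)_+$. Hence $(1-\epsilon_n)I(U;X|U\ne*)\le I(\tilde U;\tilde X)$, and

$$I(U;X)\le h_2(\epsilon_n)+I(\tilde U;\tilde X)\le\tfrac1n\tilde{\mathbb E}\imath_K+o(1).\tag{15}$$

Define $s((i,u),y)=s_{ij}(u,y)$ and $s(*,y)=1$, so that $\psi_s(*,x)=0$. The variable $\psi_s(U,X)$ is integrable, since each $\psi_{ij}(U_i,X_i)$ is and conditioning multiplies probabilities by at most $1/\delta$. We obtain

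$$\begin{aligned}\frac1n\tilde{\mathbb E}\sum_i\psi_{ij}(U_i,X_i)&\overset{(a)}{\le}\mathbb E\psi_s(U,X)+\int(g-1)_+\bar\psi_j\,dP_X\\&\overset{(b)}{\le}F_{\rho_j}(U,q_j)+o(1)\\&\overset{(c)}{\le}E_s(\rho_j,H')+\frac{\rho_j}n\tilde{\mathbb E}(\imath_K-nH')_++\gamma+o(1).\end{aligned}$$

Step $(a)$ follows from (10). Step $(b)$ uses Lemma 11. The integral tends to zero because $\bar\psi_j$ is a fixed integrable function, while $(g-1)_+$ is bounded by $1/\delta$ and tends to zero in mean. Step $(c)$ follows from Lemma 12, (15) and Jensen's inequality. For large $n$ this contradicts the definition of $\mathcal B$, which proves the claim.

**Step 2: Change of measure.** For a *schedule* $\mathbf j\in\{1,\dots,N\}^n$ define a law $Q^{\mathbf j}$ as follows. The sequence $X^n$ keeps its law, and it determines $K$, $T^n$ and all $U_i$. Given $X^n$, all $Y_i$ and $Z_i$ are independent, with

$$Y_i\sim f_{ij_i}(U_i,X_i,y)\,P_{X_i}(dy),\qquad Z_i\sim V_{j_i}(\cdot|T_i).$$

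Put

$$A_{ij}=\log f_{ij}(U_i,X_i,Y_i)+\log\frac{dV_j(\cdot|T_i)}{dW(\cdot|T_i)}(Z_i),\qquad B_{ij}=\log s_{ij}(U_i,Y_i)+\log v_j(Z_i|T_i),$$

and let $A=\sum_iA_{ij_i}$ and $B=\sum_iB_{ij_i}$. We claim that for every schedule and every real $a$,

$$Q^{\mathbf j}\{A\le a,\ B\le\imath_K-n\gamma\}\le e^a\Pr\{K\notin L\}+\ell e^{-n\gamma}.\tag{16}$$

Since $A$ is the log-likelihood ratio of $Q^{\mathbf j}$ to the true law, $Q^{\mathbf j}\{A\le a,\,K\notin L\}\le e^a\Pr\{K\notin L\}$.

To treat the event $K\in L$, let $\mathbf q=\prod_iq_{j_i}\times\prod_ir_{j_i}$. For every $k$ with $P_K(k)>0$ and every measurable $\phi\ge0$,

$$\mathbb E_{Q^{\mathbf j}}\big[\phi(Y^n,Z^n)e^{-B}\,\big|\,K=k\big]\le\int\phi\,d\mathbf q.\tag{17}$$

To see this, first integrate over $Z^n$ given $(X^n,Y^n)$. The densities $v_{j_i}$ cancel. We get an upper bound in which $\phi$ is replaced by its $\prod_ir_{j_i}$-average, a function of $Y^n$ alone.

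Next, the law of $Y^{i-1}$ given $X^n$ depends only on $U_i=(K,X^{i-1})$. So, given $(U_i,Y^{i-1})$, the pair $(X_i,Y_i)$ has law $Q_{ij_i}(\cdot|U_i)$. In particular, $Y_i$ has the $q_{j_i}$-density $s_{ij_i}(U_i,\cdot)$. For $\phi'\ge0$ this gives

$$\mathbb E_{Q^{\mathbf j}}\Big[\frac{\phi'(Y^i)}{s_{ij_i}(U_i,Y_i)}\,\Big|\,U_i,Y^{i-1}\Big]\le\int\phi'(Y^{i-1},y)\,q_{j_i}(dy).$$

The right side is a function of $Y^{i-1}$ alone, and the factors with smaller index are functions of $(U_i,Y^{i-1})$. Applying this for $i=n,\dots,1$ proves (17).

Now take $\phi=\mathbf 1\{k\in\Psi\}$ in (17) and sum over $k$. This yields $\mathbb E_{Q^{\mathbf j}}[\mathbf 1\{K\in L\}e^{\imath_K-B}]\le\ell$. Markov's inequality completes the proof of (16).

**Step 3: Concentration.** In this step $A_{ij}$ and $B_{ij}$ are taken under any schedule with $j_i=j$. Their joint law with $X^n$ does not depend on the rest of the schedule. By (2), (9) and (10),

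$$A_{ij}+\rho_jB_{ij}\le\psi_{ij}(U_i,X_i)+E_0(\rho_j)\le\bar\psi_j(X_i)+E_0(\rho_j).\tag{18}$$

Integrating first over $Z_i$ and then over the source variables gives $\mathbb Ee^{-A_{ij}}\le1$ and $\mathbb Ee^{-B_{ij}}\le1$. So $(A_{ij})_-$ and $(B_{ij})_-$ exceed $\tau$ with probability at most $e^{-\tau}$. By (18), each positive part is bounded by a constant multiple of $\bar\psi_j(X_i)+1$ plus a constant multiple of the other negative part. Hence the variables $A_{ij}$ and $B_{ij}$, over all $n,i,j$, form a uniformly integrable family.

Define the following functions of $X^n$:

$$a_j=\sum_i\mathbb E[A_{ij}|X^n],\qquad b_j=\sum_i\mathbb E[B_{ij}|X^n],$$

$$\Delta=\sum_{i,j}\mathbb E\Big[|A_{ij}|\mathbf 1\{|A_{ij}|>n^{1/4}\}+|B_{ij}|\mathbf 1\{|B_{ij}|>n^{1/4}\}\,\Big|\,X^n\Big].$$

Here $a_j\ge0$, since it is a sum of divergences. Uniform integrability gives $\mathbb E\Delta=o(n)$. So there are numbers $\delta_n\to0$ with $\Pr\{\Delta>n\delta_n\}\to0$. Jensen's inequality gives $\mathbb Ee^{-b_j/n}\le1$, so $\Pr\{b_j<-n/\sqrt\gamma\}\le e^{-1/\sqrt\gamma}$.

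Let $\mathcal G$ be the set of $x^n$ for which

- $nH'\le\imath_K\le n(c+1)$ and $\Delta\le n\delta_n$;
- for every $j$, inequality (14) holds and $b_j\ge-n/\sqrt\gamma$.

By (12), (13) and Step 1, $\liminf_n\Pr(\mathcal G)>0$.

A *strategy* $(j,\theta)$ draws the entries of the schedule independently of each other and of $X^n$. Each entry is $j$ with probability $\theta$ and $j-1$ otherwise. For $j=1$ we require $\theta=1$. Under a strategy and given $X^n$, the sums $A$ and $B$ have independent terms. Their conditional means are $\theta a_j+(1-\theta)a_{j-1}$ and $\theta b_j+(1-\theta)b_{j-1}$.

Split each term according to whether its modulus exceeds $n^{1/4}$. Bounding the small parts in $L^2$ and the large parts in $L^1$ shows that the conditional mean absolute deviation of each sum is at most

$$n^{3/4}+2\Delta.\tag{19}$$

This is $o(n)$, uniformly over $\mathcal G$ and over all strategies.

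**Step 4: Choice of a strategy.** Fix $x^n\in\mathcal G$, outside a null set, and put $\beta_j=b_j-\imath_K+2n\gamma$. By (14), (18) and the definition of $\mathcal G$,

$$a_j+\rho_j\beta_j\le n\big(\Gamma(\rho_j,H')+2\gamma(1+\bar\rho)\big),\qquad\beta_j\ge-n(c+1+\gamma^{-1/2}).\tag{20}$$

Since $a_N\ge0$, (12) gives $\beta_N<0$. Let $j$ be the least index with $\beta_j\le0$, and put

$$\kappa=2\gamma(1+\bar\rho)+\gamma(c+1)+\sqrt\gamma.$$

If $j=1$, then $\rho_1=\gamma$ and (20) gives $a_1\le n(E'+\kappa)$. If $j>1$, choose $\theta\in(0,1]$ with $\theta\beta_j+(1-\theta)\beta_{j-1}=0$. Then $\theta\rho_j\beta_j+(1-\theta)\rho_{j-1}\beta_{j-1}=\gamma\theta\beta_j$, and averaging (20) gives

$$\theta a_j+(1-\theta)a_{j-1}\le n(E'+\kappa).$$

In both cases we have a strategy under which the conditional mean of $A$ is at most $n(E'+\kappa)$ and that of $B$ is at most $\imath_K-2n\gamma$.

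Round $\theta$ to a multiple of $1/n$. All $|a_j|$ and $|b_j|$ are at most $n^{5/4}+\Delta$, so this changes the means by $o(n)$. By (19), for large $n$ the event

$$\{A\le n(E'+\kappa+\gamma),\ B\le\imath_K-n\gamma\}$$

has conditional probability at least $1/2$ given $x^n$ under the rounded strategy.

There are at most $N(n+1)$ rounded strategies. Inequality (16) holds for each of them, by averaging over the schedule. Summing over them gives

$$\tfrac12\Pr(\mathcal G)\le N(n+1)\Big(e^{n(E'+\kappa+\gamma)}e^{-n(E-\gamma)}+\ell e^{-n\gamma}\Big).$$

The left side stays bounded away from zero, so $E\le E'+\kappa+2\gamma$. Letting $N\to\infty$ gives $E\le E'$. This proves (6) and completes the proof of Theorem 5. ∎

### D. Proof of Corollary 6

1) Choose $U$ with $I(U;X)>H$ and $I(U;X)-I(U;Y)\le C(W)$. In particular, $H<H(X)$. Time sharing with a constant gives $U'$ with $I(U';X)=H$ and $H-I(U';Y)<C(W)$. By Lemma 9.1 and Theorem 2,

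$$\lim_{\rho\downarrow0}\Gamma(\rho,H)/\rho\ge I(U';Y)+C(W)-H>0.$$

The claim now follows from (5).

2) Since $C(W)>0$, two inputs have different output laws, so $R_0>0$. Choose $H'$ with $L^{(X,Y)}(R_0)<H'<H$. Every $U$ with $I(U;X)=H'$ has $I(U;Y)<H'-R_0$. By Lemmas 9.1 and 9.3, $E_s(1,H')\le H'-R_0$. Concavity then gives

$$E_s(1,H)\le\frac H{H'}(H'-R_0)<H-R_0.$$

Thus $H>H_1$, and (7) holds.

If $H(X)=\infty$, Lemma 9.3 lets us raise $I(U;X)$ by $C(W)-R_0$ without lowering $I(U;Y)$. Hence $L^{(X,Y)}(C(W))\ge L^{(X,Y)}(R_0)+C(W)-R_0$. ∎

## V. Proof of Theorem 7

Denote the right side of (8) by $E_G$, and differential entropy by $h$. Put $v_0=db^2+\sigma^2$ and $v_1=v_0+(1-d)a^2$, so that the last logarithm in (8) is $\log(v_1/v_0)$.

### A. Proof of the Lower Bound in Theorem 7

Choose $U$ such that $U$ and $X-U$ are independent centered normal variables with variances $1-d$ and $d$. Then $I(U;X)=H$.

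Any $Q\in\mathcal Q(U)$ with finite divergence from $P_{UXY}$ has finite second moments. Under $Q$, write $Y=aU+b(X-U)+\xi'$, where $\xi'$ is orthogonal to $U$ and $X$, and let $\sigma^2=\mathbb E\xi'^2$. Since $h(Y|U,X)\le\frac12\log(2\pi e\sigma^2)$,

$$2D(Q\|P_{UXY})\ge(1-d)(a-\lambda)^2+d(b-\lambda)^2+\sigma^2-1-\log\sigma^2.$$

The best estimate of $U$ by a multiple of $Y$ has mean square error $(1-d)v_0/v_1$. As $U$ is normal, $I_Q(U;Y)\ge\frac12\log(v_1/v_0)$. Hence $F_\rho(U)\ge E_G$.

### B. Proof of the Upper Bound in Theorem 7

The function minimized in (8) tends to infinity at the boundary of its domain, so it has a minimizer $(a,b,\sigma)$. The stationarity conditions can be written as

$$a-\lambda+\frac{\rho a}{v_1}=0,\qquad\frac1{\sigma^2}=1+\frac\rho{v_1}-\frac\rho{v_0},\qquad b=\lambda\sigma^2.\tag{21}$$

They imply $0<a<\lambda\le b$. Put $\mu=(b-a)\sqrt d>0$.

Let $U$ be any auxiliary variable with $I:=I(U;X)\le H$. We use monotone transport, as in Rioul's proof of the entropy power inequality [23]. For almost every $u$, the law of $X$ given $U=u$ has a density $p_u$. Let $g_u$ be its distribution function followed by the standard normal quantile function. Then $G=g_U(X)$ is standard normal and independent of $U$.

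Where it is finite, $g_u$ is locally absolutely continuous. Its derivative is $g_u'=p_u/\varphi(g_u)$, where $\varphi$ is the standard normal density. Therefore $\mathbb E\log g_U'(X)=I$, and

$$\begin{aligned}h(aX+\mu G\,|\,U)&\overset{(a)}{=}h(X|U)+\mathbb E\log\big(a+\mu g_U'(X)\big)\\&\overset{(b)}{\ge}\tfrac12\log(2\pi e)+\log(ae^{-I}+\mu)\overset{(c)}{\ge}\tfrac12\log(2\pi e\,db^2).\end{aligned}$$

Step $(a)$ is a change of variables. Step $(b)$ is Jensen's inequality for the convex function $t\mapsto\log(a+\mu e^t)$. Step $(c)$ uses $e^{-I}\ge\sqrt d$.

Let $\tilde Y=aX+\mu G+\sigma\xi'$, where $\xi'$ is now an independent standard normal variable, and let $Q$ be the law of $(U,X,\tilde Y)$. The conditional entropy power inequality [24, Ch. 2] gives $h(\tilde Y|U)\ge\frac12\log(2\pi ev_0)$. Also $h(\tilde Y)\le\frac12\log(2\pi v_1)+\mathbb E\tilde Y^2/(2v_1)$. Consequently,

$$2F_\rho(U)\le\mathbb E\big((a-\lambda)X+\mu G\big)^2+\sigma^2-1-\log\sigma^2+\rho\Big(\log\frac{v_1}{v_0}+\frac{\mathbb E(aX+\mu G)^2+\sigma^2}{v_1}-1\Big).$$

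The right side depends on $U$ only through $\mathbb E[XG]$. The coefficient of this term is $2\mu(a-\lambda+\rho a/v_1)$, which vanishes by (21). We may therefore replace $\mathbb E[XG]$ by $\sqrt d$, and the right side becomes $2E_G$. This proves (8).

For the last claim, take $H=L^{(X,Y)}(C(W))\in(0,\infty)$ and the Gaussian $U$ of Section V-A. Then $H-I(U;Y)\ge C(W)$, since otherwise a Gaussian variable of slightly larger rate would be admissible in the definition of $L^{(X,Y)}$. For $\rho=1$, the point $(\lambda,\lambda,1)$ gives the value $I(U;Y)$ in (8), and by (21) it is not a minimizer. Hence

$$\Gamma(1,H)<I(U;Y)+C(W)-H\le0,$$

that is, $H>H_1$. ∎

## VI. Conclusions

We bounded the error exponent of CR generation for Polish-alphabet sources with finite mutual information and memoryless channels with finite capacity. The bounds give the exact exponent at all rates strictly between the CR cutoff rate and $H(X)$. In the formula, the source contributes a term $E_s(\rho,H)$ that adds to the Gallager function of the channel. For bivariate Gaussian sources this term is a minimum over three real parameters. The exponent at low rates, channels with input cost constraints, and sources with infinite mutual information are not settled here.

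## References

[1] R. Ahlswede and I. Csiszár, "Common randomness in information theory and cryptography. II. CR capacity," *IEEE Trans. Inf. Theory*, vol. 44, no. 1, 1998.

[2] M. Sudan, H. Tyagi, and S. Watanabe, "Communication for generating correlation: A unifying survey," *IEEE Trans. Inf. Theory*, vol. 66, no. 1, 2020.

[3] R. Ahlswede and G. Dueck, "Identification via channels," *IEEE Trans. Inf. Theory*, vol. 35, no. 1, 1989.

[4] W. Labidi, R. Ezzine, C. Deppe, and H. Boche, "Common randomness generation from Gaussian sources," in *Proc. IEEE ISIT*, 2022.

[5] W. Labidi, R. Ezzine, C. Deppe, M. Wiese, and H. Boche, "Common randomness generation from sources with countable alphabet," in *Proc. IEEE ICC*, 2023.

[6] R. Ezzine, M. Wiese, C. Deppe, and H. Boche, "Uniform common randomness generation over arbitrary point-to-point channels," *IEEE Trans. Inf. Theory*, vol. 71, no. 7, 2025.

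[7] W. Labidi, R. Ezzine, M. Wiese, C. Deppe, and H. Boche, "Common randomness generation from sources with infinite Polish alphabet," arXiv:2405.01948, 2024; also in *Proc. IEEE ISIT*, 2025.

[8] R. Ezzine, M. Wiese, W. Labidi, C. Deppe, and H. Boche, "Common randomness: A key enabler of trustworthy 6G communication systems," arXiv:2609.18574, 2026.

[9] J. Liu, T. A. Courtade, P. Cuff, and S. Verdú, "Smoothing Brascamp–Lieb inequalities and strong converses for common randomness generation," in *Proc. IEEE ISIT*, 2016.

[10] H. Tyagi and S. Watanabe, "Strong converse using change of measure arguments," *IEEE Trans. Inf. Theory*, vol. 66, no. 2, 2020.

[11] R. G. Gallager, *Information Theory and Reliable Communication*. Wiley, 1968.

[12] C. E. Shannon, R. G. Gallager, and E. R. Berlekamp, "Lower bounds to error probability for coding on discrete memoryless channels. I," *Information and Control*, vol. 10, 1967.

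[13] E. A. Haroutunian, "Estimates of the error exponent for the semi-continuous memoryless channel," *Problemy Peredachi Informatsii*, vol. 4, no. 4, 1968.

[14] B. Nakiboğlu, "The sphere packing bound via Augustin's method," *IEEE Trans. Inf. Theory*, vol. 65, no. 2, 2019.

[15] J. Chen, D.-K. He, A. Jagmohan, and L. A. Lastras-Montaño, "On the reliability function of variable-rate Slepian–Wolf coding," *Entropy*, vol. 19, no. 8, 2017.

[16] T.-H. Chou, V. Y. F. Tan, and S. C. Draper, "The sender-excited secret key agreement model: Capacity, reliability, and secrecy exponents," *IEEE Trans. Inf. Theory*, vol. 61, no. 1, 2015.

[17] B. G. Kelly and A. B. Wagner, "Reliability in source coding with side information," *IEEE Trans. Inf. Theory*, vol. 58, no. 8, 2012.

[18] W. Kang and N. Liu, "An upper bound on the error exponent in lossless source coding with a helper," in *Proc. IEEE ITW*, 2018.

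[19] P. Dupuis and R. S. Ellis, *A Weak Convergence Approach to the Theory of Large Deviations*. Wiley, 1997.

[20] K. Fan, "Minimax theorems," *Proc. Nat. Acad. Sci. USA*, vol. 39, 1953.

[21] B. Nakiboğlu, "The Rényi capacity and center," *IEEE Trans. Inf. Theory*, vol. 65, no. 2, 2019.

[22] I. Csiszár, "Joint source-channel error exponent," *Problems of Control and Information Theory*, vol. 9, 1980.

[23] O. Rioul, "Yet another proof of the entropy power inequality," *IEEE Trans. Inf. Theory*, vol. 63, no. 6, 2017.

[24] A. El Gamal and Y.-H. Kim, *Network Information Theory*. Cambridge University Press, 2011.
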